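# ONE TOKEN, TWO VERTICES: THE MOTIF AND WALK SCORES AN INCIDENCE-GRAPH TRANSFORMER CAN COMPUTE, AND AT WHAT SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer over vertex and edge tokens with random-walk encodings is known to approximate every degree-weighted common-neighbor score, given unspecified width and real arithmetic. This leaves two questions: how large the transformer must be, and what else it can compute. We answer both for simple graphs without attributes, when no budget cuts the tokens. Three blocks and logarithmic precision suffice. The width is independent of the graph size $n$ and the error $\epsilon$ for common neighbors, resource allocation, and every fixed pole-free rational weight with integer coefficients, and it is $O(\log(n/\epsilon))$ for Adamic–Adar. The parameter values depend on $n$ and $\epsilon$. For arbitrary weights in $[0,1]$, $\Theta(n\log(n/\epsilon))$ parameter bits are necessary and sufficient. The realization extends from common neighbors to every connected motif with at most two vertices besides the query's endpoints, each adjacent to an endpoint. On the one-hop ball, no other connected motif has all its degree-weighted counts realized, at any width or walk depth. We also classify the degree-weighted walk scores whose weight is nonzero at infinitely many degrees. On the full ball every such weight is realized up to length three, and from length four only the multiples of $1/d$ are.

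## 1 INTRODUCTION

Many link heuristics count a small structure around a pair of vertices and weight each occurrence by its degrees. Common neighbors (CN), Adamic–Adar (AA), and resource allocation (RA) count paths of length two (Liben-Nowell & Kleinberg, 2007; Adamic & Adar, 2003; Zhou et al., 2009). The local-path and L3 indices use length three (Zhou et al., 2009; Kovács et al., 2019), and the Katz index uses walks of every length (Katz, 1953). Vephormer (Tien & Stevens, 2026) is given no such score. It is a plain transformer whose tokens are the vertices and edges around the pair, each described by walk probabilities.

**Two questions.** Its realization theorem (Theorem 6 of the conference submission, whose terminology we follow, and Theorem 7 on arXiv) concerns the scores

$$h_f(u,v)=\sum_{c\in N(u)\cap N(v)}f(d_c).$$

For fixed $n$ and $\epsilon$, a sufficiently wide transformer in real arithmetic approximates any finite set of them to error $\epsilon$. The theorem bounds neither width nor precision, as its authors point out, and it does not locate the limit of the model's reach.

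**Three blocks suffice.** The model's preprocessing takes logarithms of the walk probabilities, and two gated units approximate an exponential. One feed-forward layer can therefore evaluate polynomials in the raw probabilities. RMS normalization then divides, and uniform attention sums (Section 3).

**The limit is two vertices.** An edge token reveals the degrees of its two vertices and how they attach to the query. Motifs on more vertices can be hidden. We replace each vertex of such a motif by a two-state gadget whose state no walk probability outside it detects (Section 4).

Our contributions, for unattributed graphs and uncut token sets, are these.

- **Size.** A three-block, log-precision realization, with explicit widths for CN, RA, and AA and an optimal number of parameter bits for arbitrary common-neighbor weights (Theorem 3, Proposition 4).
- **Motifs.** The exact list of connected motifs all of whose degree-weighted counts are realized, for each of the model's four one-hop token sets (Theorem 7).
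- **Walks.** A necessary and sufficient condition for a finite sum of degree-weighted walk scores to be realized, when each weight is nonzero at infinitely many degrees (Theorem 8).

## 2 BACKGROUND

**Tokens.** Graphs are finite, simple, and undirected. For a query $(u,v)$, let $G^+$ and $G^-$ be the graph with and without the edge $\{u,v\}$. The degrees $d_x$ and the walk operator $P=D^{-1}A$ refer to $G^+$ unless marked otherwise. We write $t$ for an endpoint, $\bar t$ for the other, and $[\cdot]$ for an indicator. A vertex $x$ and an edge $e=\{a,b\}$ carry

$$r_k(x)=(P^k)_{xx},\quad \rho_k(x,t)=(P^k)_{xt},\qquad r_k(e)=\frac{(P^k)_{ab}}{d_b},\quad \rho_k(e,t)=\frac{(P^k)_{at}+(P^k)_{bt}}2 .$$

A token's *row* to depth $K$ lists its class, its returns $r_1,\dots,r_K$, and its two sequences $\rho_0,\dots,\rho_K$, the lexicographically larger first.

The *extent* fixes the token set:

- Extent 2 has $u$, $v$, and the query edge.
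- Extent 4 adds the other edges at $u$ or $v$, the *incident edges*.
- Extent 6 adds the neighbors of $u$ and $v$.
- Extent 8 adds the edges among those neighbors, the *inner edges*.

The largest number of non-endpoint vertices in a token is $\nu=0,1,1,2$, respectively.

**The transformer.** Each coordinate $\rho$ other than a vertex return is replaced by $\log(1+n\rho)$. All coordinates are then standardized with fixed means and positive scales. An affine map for each class sends the result into a stream $\mathbf x\in\mathbb R^W$. Put $\hat{\mathbf x}=\mathbf x/\sqrt{\eta+\|\mathbf x\|^2/W}$, with $\eta\in[0,1]$ fixed. A block adds to the stream unmasked softmax attention on $\hat{\mathbf x}$, and then $W_3(\mathrm{SiLU}(W_1\hat{\mathbf x})\odot W_2\hat{\mathbf x})$, where $\mathrm{SiLU}(\xi)=\xi/(1+e^{-\xi})$. The number of rows of $W_1$ is the *hidden width*. The score is linear in the final $\hat{\mathbf x}$ of the query edge. In *$b$-bit arithmetic*, parameters, inputs, and the results of elementary operations are rounded to $b$-bit fixed point.

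**Scores.** A score is *realized* at an extent if, for every $n$ and $\epsilon>0$, some transformer reading some depth is within $\epsilon$ of it on all queries of $n$-vertex graphs. It is *determined* if it agrees on any two queries with the same $n$ and the same multiset of rows to infinite depth.

**Proposition 1 (Realized means determined).** *A score is realized at an extent if and only if it is determined there.*

The proof is in Appendix A.4. It gives no useful size bound.

**Motifs.** A *motif* is a graph $F$ with two nonadjacent roots and a nonempty set $I$ of other, *inner*, vertices. We require that $F[I]$ is connected and that some inner vertex is adjacent to a root. An *embedding* is an injection $\varphi$ of $F$ into the graph that preserves edges and sends the roots onto $\{u,v\}$, in either order. For a real *weight* $w$ on tuples of degrees,

$$h_{F,w}(u,v)=\frac12\sum_\varphi w\big((d_{\varphi(x)})_{x\in I}\big).$$

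The path of length two gives $h_f$. The weights $1$, $1/\log d$, and $1/d$ give CN, AA, and RA.

## 3 SMALL MOTIFS: THREE BLOCKS AT LOGARITHMIC PRECISION

Call $F$ *small* at an extent if $|I|\le\nu$ and every inner vertex is adjacent to a root. Six motifs are small at extent 8. Two have one inner vertex: a neighbor and a common neighbor. Four have two: a triangle at one endpoint, the path of length three, that path with a chord, and a link between two common neighbors. The last is counted by the local-community indices of Cannistraci et al. (2013).

### 3.1 AN EDGE TOKEN KNOWS ITS TYPE AND ITS DEGREES

For an edge token, let $(s,s')$ and $(p,p')$ be twice its relative coordinates at depths zero and one, in the row's order, and let $r=r_1$. For a vertex token, set all five to zero.

The query edge has $(s,s')=(1,1)$ and $pp'=r$. An incident edge $\{t,c\}$ has $(s,s')=(1,0)$ and

$$p=\frac1{d_c},\qquad p'=\frac1{d_t}+\frac{[c\sim\bar t]}{d_c},\qquad r=\frac1{d_td_c},\qquad pp'-r=\frac{[c\sim\bar t]}{d_c^2}. \tag{1}$$

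This is the incident-edge formula of Tien & Stevens (2026).

An inner edge $\{a,b\}$ is recognized by $s=0$ and $r\ne0$. With $\alpha=1/d_a$ and $\beta=1/d_b$, it has $r=\alpha\beta$ and $2\rho_1(e,t)=[a\sim t]\alpha+[b\sim t]\beta$. Up to exchanging $u,v$ or $a,b$, it has one of four types.

| type | attachment to the endpoints | $(p,p')$ | test |
|---|---|---|---|
| 1 | both only to the same one | $(\alpha+\beta,\ 0)$ | $p'=0$ |
| 2 | each only to a different one | $(\alpha,\ \beta)$ | $pp'=r$ |
| 3 | $a$ to both, $b$ to one | $(\alpha+\beta,\ \alpha)$ | $p'\ne0,\ p\ne p',\ pp'\ne r$ |
| 4 | both to both | $(\alpha+\beta,\ \alpha+\beta)$ | $p=p',\ pp'\ne r$ |

Each type passes its own test and no other, since $pp'>r$ in types 3 and 4.

Call a weight *rational* if it is a quotient of integer polynomials whose denominator has no zero at positive integers.

**Proposition 2 (Small motifs are token sums).** *If $F$ is small, then $h_{F,w}=\sum_\tau\phi(\tau)$, where $\phi$ depends only on $(s,s',p,p',r)$. If $w$ is rational, then*

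$$\phi=\sum_j[C_j]\,\frac{U_j}{Q_j}, \tag{2}$$

*a finite sum independent of $n$. Here $U_j$ and $Q_j$ are integer polynomials. The $C_j$ are disjoint conjunctions of integer polynomial equations and inequations that exclude the query edge, and $Q_j>0$ on every token satisfying $C_j$.*

*Proof.* For the neighbor motif, give each incident edge the value $w(1/p)/2$. For the common neighbor, do so only when $pp'\ne r$.

If $|I|=2$, every embedding maps $I$ onto an inner edge. Let $\phi$ at that edge be half the total weight of the embeddings onto it. This depends only on the type and on $(\alpha,\beta)$. In types 2 and 3, $\alpha$ and $\beta$ are linear in $(p,p')$. In types 1 and 4 the total is symmetric in $\alpha,\beta$, so it is a function of $p=\alpha+\beta$ and $r=\alpha\beta$.

For rational $w$, clear denominators. In types 1 and 4, use the product of the denominator and its mirror image. The numerator and denominator are then symmetric, hence polynomials in $p$ and $r$. Multiplying both by the denominator makes it positive. □

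### 3.2 THE WIDTH NEED NOT GROW WITH THE GRAPH

Let $M$ be the largest of $n$, $1/\epsilon$, the values of $|w|$ that occur on $n$-vertex graphs, and the absolute means, scales, and inverse scales of the standardization.

**Theorem 3 (Realization at bounded size).** *Let $F$ be small at the extent, $n\ge2$, and $0<\epsilon<1$. For every weight $w$, some transformer with three blocks, one attention head, and stream width $O(1)$ is within $\epsilon$ of $h_{F,w}$ on every query of every $n$-vertex graph. It reads only depths zero and one. Its parameters have size $M^{O(1)}$, and the guarantee holds in $O(\log M)$-bit arithmetic. Its hidden width is*

*(i) $O(1)$ for a fixed rational weight, all constants then depending on that weight;*

*(ii) $O(n^{|I|})$ for an arbitrary weight;*

*(iii) $9$ for CN and for RA, and $9+2\lceil\log_{3/2}(6n/\epsilon)\rceil$ for AA, each with stream width $17$.*

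The first feed-forward layer evaluates polynomials, and the second selects a numerator and a denominator. The normalization before the last attention layer divides them. Attention averages the quotients, and the final normalization turns the average into a sum. The proof is in Appendix A, which also recovers the remaining clauses of the earlier theorem.

**The experimental trunk is large enough.** Vephormer has four blocks of stream width 256. With hidden width at least 256, that trunk can represent CN or RA for every $n$ and $\epsilon$, and AA whenever $n/\epsilon\le10^{20}$. The parameter values must depend on $n$, because the final normalization bounds the output of any one transformer. We have not optimized the constant in the precision bound, and claim nothing about a particular hardware format.

### 3.3 ARBITRARY WEIGHTS NEED THE WHOLE TABLE

**Proposition 4 (The bit count is optimal).** *Let $F$ be the path of length two or three, let $n$ be large, and let $0<\epsilon<1$. Suppose a family of at most $2^b$ predictors contains, for every $w$ with values in $[0,1]$, one within $\epsilon$ of $h_{F,w}$ on all $n$-vertex queries. Then $b=\Omega(n^{|I|}\log(n/\epsilon))$.*

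*Proof.* For length two, put $m=\lfloor n/2\rfloor$. For each $2\le d\le m$, take $m$ common neighbors, all joined to the same $d-2$ further vertices, and pad with isolated vertices. The score is $m\,w(d)$. Let each $w(d)$ range over the multiples of $3\epsilon/m$ in $[0,1]$. No predictor serves two of these weights, so $b\ge(m-1)\log_2(m/(3\epsilon))$.

For length three, put $m=\lfloor n/8\rfloor$ and take $m<d\le d'\le2m$. Join completely two sets of $m$ vertices. Join the first to $u$ and to $d-m-1$ further vertices, and the second to $v$ and to $d'-m-1$ further vertices. For symmetric $w$ the score is $m^2w(d,d')$. The same count gives $b\ge\binom{m+1}2\log_2(m^2/(3\epsilon))$. □

Theorem 3(ii) uses $O(n^{|I|})$ parameters of $O(\log M)$ bits. It therefore meets this bound whenever the standardization constants are polynomially bounded.

## 4 SWITCHES: WHAT NO WALK DEPTH REVEALS

### 4.1 TWO STATES THAT LOOK ALIKE FROM OUTSIDE

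A *switch* has two *states* $X^0,X^1$. Each is a graph with marked vertex sets $\Phi_1,\dots,\Phi_m$, its *faces*, which may overlap. To install it in a host graph containing $u$ and $v$, choose disjoint sets $\Pi_1,\dots,\Pi_m$ of $N$ host vertices each, its *ports*, and join all of $\Phi_i$ to all of $\Pi_i$. The number $N$ is part of the switch. We require both states to have the same face sizes and the same power series

$$T_{ij}(z)=\mathbf 1_{\Phi_i}^\top(D_X-zA_X)^{-1}\mathbf 1_{\Phi_j},$$

where $D_X$ holds the degrees after installation.

**Lemma 5 (The host cannot see the state).** *For host vertices $a,b$, neither $d_a$ nor any $(P^k)_{ab}$ depends on the state.*

*Proof.* The face sizes fix the host degrees. Discard isolated vertices, and let $Y$ be the host's vertex set. We have $(D-zA)^{-1}=\sum_kz^kP^kD^{-1}$. By the Schur complement formula, its block on $Y$ is the inverse of

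$$D_Y-zA_Y-z^2\sum_{i,j}T_{ij}(z)\,\mathbf 1_{\Pi_i}\mathbf 1_{\Pi_j}^\top ,$$

which is the same in both states. □

**The $(m,N)$-switch.** For $m\ge3$, both states have $m(m-1)$ vertices and no edges.

- In state 0, each pair of faces has two vertices that lie in exactly those two faces. They have degree $2N$.
- In state 1, there are $m$ vertices in all faces, of degree $mN$. Each face also has $m-2$ vertices of its own, of degree $N$.

In both states a face has $2m-2$ vertices, $T_{ij}=1/N$ for $i\ne j$, and $T_{ii}=(m-1)/N$. Yet two ports are linked by $2$ vertices in one state and by $m$ in the other.

**Replacing every inner vertex.** Given a motif $F$, choose a switch for each $x\in I$, and assign each neighbor $y$ of $x$ a face $\Phi(x,y)$ of that switch. For a root $t$, put $\Phi(t,y)=\{t\}$. For every edge $xy$ of $F$, join $\Phi(x,y)$ completely to $\Phi(y,x)$. Port $i$ of $x$ then consists of the sets $\Phi(y,x)$ whose $y$ was assigned face $i$. Fill it to size $N$ with new vertices, assuming $N$ is large enough to allow this.

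Write $\Gamma_\sigma$ for the result with states $\sigma\in\{0,1\}^I$. Glue the $\Gamma_\sigma$ with $|\sigma|$ even at their roots $u,v$ to form $G_0$. Glue those with $|\sigma|$ odd to form $G_1$.

**Lemma 6 (Parity is hidden).** *If $|I|>\nu$, the query has the same multiset of rows in $G_0$ and $G_1$, to infinite depth. If $|I|\ge3$, this holds even when every vertex and edge is a token.*

*Proof.* Consider any gluing of $2^{|I|-1}$ copies in arbitrary states. Say that a token *meets* the switches containing its vertices. By Lemma 5, flipping a switch it does not meet changes neither its row nor its membership in the token set. A token meets at most $\nu$ switches, or at most two when everything is a token. They all lie in one copy.

The tokens that meet no switch thus contribute a fixed multiset. In a copy with states $\sigma$, those meeting exactly the switches in $S\ne\emptyset$ contribute a multiset that depends only on $S$ and $\sigma|_S$. It does not depend on which copy is considered, since the copies can be permuted. As $S\ne I$, each vector in $\{0,1\}^S$ is the restriction of as many even $\sigma$ as odd ones. □

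For $|I|\ge2$, each state of each switch occurs equally often in $G_0$ and $G_1$, so they have the same number of vertices. For $|I|=1$ we use only $(m,N)$-switches, whose states have equal size.

### 4.2 THE SMALL MOTIFS ARE THE ONLY ONES

**Theorem 7 (Classification of motifs).** *Fix an extent and a motif $F$.*

*(i) The score $h_{F,w}$ is realized for every $w$ if and only if $F$ is small.*

*(ii) If $F$ is not small and has no inner vertex of degree one, even the plain count $h_{F,1}$ is not determined. If also $|I|\ge3$, it stays undetermined when every vertex and edge of the graph is a token.*

The proof, in Appendix B, shows that the difference between the scores of $G_0$ and $G_1$ factors over the inner vertices.

### 4.3 FROM LENGTH FOUR, ONLY THE WALK'S OWN WEIGHT SURVIVES

For $L\ge2$ and a real function $f$ on the positive integers, define

$$h_{L,f}(u,v)=\sum_{u=x_0\sim x_1\sim\dots\sim x_L=v}\ \prod_{i=1}^{L-1}f(d^-_{x_i}),$$

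with walks and degrees in $G^-$. Then $h_{2,f}=h_f$. The L3 index is $h_{3,d^{-1/2}}$, and the local-path index is $h_{2,1}+\beta h_{3,1}$ with $\beta>0$.

**Theorem 8 (Classification of walk scores).** *Let $h=\sum_L\beta_Lh_{L,f_L}$ be a finite sum over distinct lengths $L\ge2$. Suppose each $\beta_L\ne0$ and each $f_L$ is nonzero at infinitely many degrees. Then $h$ is realized at an extent if and only if, for every $L$ in the sum, $g(d)=d\,f_L(d)$ satisfies the following condition.*

| extent | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| 2 | constant on $d\ge2$ | constant on $d\ge2$ | constant |
| 4 or 6 | no condition | constant on $d\ge3$ | constant |
| 8 | no condition | no condition | constant |

The proof is in Appendix C. Degree two is exempt in the middle cell because a neighbor of degree two has only one onward edge, so its encodings can reveal the next degree.

**Corollary 9 (Named heuristics).**

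*(i) The local-path and L3 indices are realized at extent 8 and at no smaller extent.*

*(ii) Two queries on 11 vertices have the same rows at extent 8 but different Katz indices $\sum_L\beta^Lh_{L,1}$, for every $\beta>0$ at which both series converge.*

*(iii) For $L\ge4$, the number $h_{L,1}$ of walks is not determined even when every vertex and edge is a token.*

## 5 RELATED WORK

**Heuristics inside link predictors.** The closest work is Tien & Stevens (2026). We take from it the model, Equation (1), the marker that turns a mean into a sum, and the use of a large coordinate to control normalization. MPLP estimates common-neighbor scores from random signatures (Dong et al., 2024). PENCIL realizes path heuristics using adjacency rows and a propagation branch (Truong et al., 2026), neither of which the present model has. Shi & Meyer (2026) favor the weight $1/d$ on longer paths because of an estimation bound, whereas Theorem 8 singles it out by what the encodings determine.

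**Limits of encodings.** Bao et al. (2025) show that vertex returns can miss distinctions made by color refinement. Bechler-Speicher et al. (2026) show that random-walk tokens cannot decide planarity. Counting power has been characterized for subgraph and higher-order networks (Zhang et al., 2024) and for spectral invariant networks (Gai et al., 2025). Those results concern other inputs or architectures, and do not classify weighted scores of incidence tokens.

**The tools.** Replacing a subgraph while preserving the normalized Laplacian spectrum goes back at least to Butler & Grout (2011) and Butler (2015). The $(m,N)$-switch rests on the equivalence between walks on hypergraphs and on weighted clique expansions (Chitra & Raphael, 2019). Hiding a parity among local gadgets follows Cai et al. (1992). Proposition 1 uses the sum encoding of Zaheer et al. (2017). Normalization is used to take ratios by Merrill & Sabharwal (2024), and thresholds made of two SiLU units appear, for example, in Marosi (2026).

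## 6 CONCLUSION

On the one-hop ball, an incidence-graph transformer realizes all weighted counts of a connected motif exactly when the motif fits inside one token. Three blocks then suffice. The negative results are worst-case statements, and they hold at every width and walk depth. Attributes, message passing, binding budgets, and whether training finds these parameters lie outside our analysis.

## A REALIZATION AT BOUNDED SIZE

### A.1 NORMALIZATION DIVIDES

A *program* keeps a vector $\mathbf z$ of registers at each token. It starts with the constant 1 and with affine functions of the preprocessed row, chosen per class. Round $i=1,\dots,R$ has a *divisor* register $q_i$, with $q_1=1$. It appends new registers, $q_{i+1}$ among them, in one of two ways.

- In a *gated round*, each new register is a linear combination of units $\mathrm{SiLU}(\mathbf a\cdot\mathbf z/q_i)\,(\mathbf b\cdot\mathbf z/q_i)$.
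- In a *mean round*, each new register is the mean over all tokens of some $\mathbf a\cdot\mathbf z/q_i$.

The output is some $\mathbf a\cdot\mathbf z/q_{R+1}$ at the query edge.

**Lemma 10 (Programs are transformers).** *Fix $R$. Suppose $B\ge2$ bounds the numbers of tokens, registers, and units, and the absolute values of all inputs, coefficients, and registers. Suppose every divisor is at least $1/B$. Then, for $0<\epsilon<1$, a transformer computes the output to error $\epsilon$, with parameters of size $(B/\epsilon)^{O(1)}$, in $O(\log(B/\epsilon))$-bit arithmetic. It uses one feed-forward sublayer per gated round, with the same number of units, and one head per mean round. Its stream holds the registers and $R+1$ further coordinates.*

*Proof.* Give each register a stream coordinate, zero until it is written. Whenever $q_i$ is written, also write $\Lambda^iq_i$ to the $i$-th further coordinate, for a large $\Lambda$. Unused sublayers have zero output.

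When round $i$ reads the stream, or the final head does with $i=R+1$, the latest further coordinate dominates the norm:

$$\eta+\|\mathbf x\|^2/W=(\Lambda^iq_i)^2(1+\theta)/W,\qquad 0\le\theta\le B^{O(1)}/\Lambda^2 .$$

The register coordinates of $(\Lambda^i/\sqrt W)\,\hat{\mathbf x}$ are therefore $(1+\theta)^{-1/2}\,\mathbf z/q_i$. Absorb the factor $\Lambda^i/\sqrt W$ into the reading matrices. A feed-forward sublayer now performs a gated round, and a head with zero logits performs a mean round, on arguments perturbed by $B^{O(1)}/\Lambda^2$.

Within distance $1/(2B)$ of the exact registers in the maximum norm, the estimate above persists. Each round is $B^{O(1)}$-Lipschitz there, because SiLU is 2-Lipschitz and the divisors are at least $1/(2B)$. By induction on the rounds, the output error is $B^{O(1)}/\Lambda^2$. A choice $\Lambda=(B/\epsilon)^{O(1)}$ keeps every register in that neighborhood and the error below $\epsilon/2$.

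The resulting network has boundedly many stages, each a matrix product, a coordinatewise product, a SiLU, a normalization, or a softmax. Its values and the number of its operations are $(B/\epsilon)^{O(1)}$. The quantities under its square roots are at least 1 for our large $\Lambda$. Every stage is thus $(B/\epsilon)^{O(1)}$-Lipschitz in its inputs and parameters near the values that occur. Rounding to $b$ fractional bits changes the output by at most $(B/\epsilon)^{O(1)}2^{-b}$, which is below $\epsilon/2$ for some $b=O(\log(B/\epsilon))$. The integer parts need $O(\log(B/\epsilon))$ bits too. □

Padding the stream with any fixed number of zero coordinates does not affect this proof.

### A.2 TWO UNITS MAKE AN EXPONENTIAL OR A STEP

Take the divisor to be 1. One unit copies any linear form $\xi$ of the registers, as $\mathrm{SiLU}(1)\,\xi/\mathrm{SiLU}(1)$.

**Exponentials.** The bound $|\mathrm{SiLU}(\xi)-\xi e^\xi|\le|\xi|e^{2\xi}$ gives, for $C>0$,

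$$\big|e^C\,\mathrm{SiLU}(\xi-C)-e^{C+1}\,\mathrm{SiLU}(\xi-C-1)-e^\xi\big|\le2(|\xi|+C+1)\,e^{2\xi-C}. \tag{3}$$

Suppose $-M^{O(1)}\le\xi\le O(\log M)$. Then some $C=O(\log M)$ makes this error smaller than any prescribed inverse power of $M$.

**Steps.** The bound $|\mathrm{SiLU}(\xi)-\max(\xi,0)|\le|\xi|e^{-|\xi|}$ gives

$$\mathrm{SiLU}(C\xi+1)-\mathrm{SiLU}(C\xi)=[\xi>0]+O(e^{-C|\xi|/2})\qquad\text{when }C|\xi|\ge2. \tag{4}$$

If $|\xi|\ge M^{-O(1)}$, some $C=M^{O(1)}$ gives any prescribed inverse polynomial error. The linear branch of the two units can multiply the step by any linear form.

### A.3 PROOF OF THEOREM 3

The input map undoes the standardization. At an edge token it supplies the five registers

$$\log(1+ns/2),\quad \log(1+ns'/2),\quad \log(1+np/2),\quad \log(1+np'/2),\quad \log(1+nr).$$

At a vertex token it sets them to zero. Since $s,s'\in\{0,1\}$, both are linear in these registers.

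Each of the five coordinates is affine in the exponential of its register. A polynomial in the coordinates is therefore a linear combination of exponentials of linear forms in the registers, and (3) evaluates it in one gated round. The coordinates are fractions in $[0,2]$ with denominators at most $n^2$. So every nonzero value of a fixed integer polynomial in them has size between $n^{-O(1)}$ and $n^{O(1)}$.

All our programs have the same three rounds, in the feed-forward sublayers of blocks 1 and 2 and the attention of block 3.

1. Write the required polynomials, and $q_2=1$.
2. Write $U$ and $q_3$ such that $U/q_3=\phi$, with $q_3=1$ at the query edge.
3. Write the mean $\overline\phi$ of $U/q_3$ and the mean $q_4$ of $s'/q_3$.

Only the query edge has $s'=1$, so $q_4=1/\ell$ for $\ell$ tokens. The output $\overline\phi/q_4$ is $\sum_\tau\phi(\tau)$. We now specify the first two rounds.

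**(i) Rational weights.** In the notation of (2), write

$$U=\sum_j[C_j]\,U_j,\qquad q_3=1+\sum_j[C_j]\,(Q_j-1).$$

Then $q_3\ge n^{-O(1)}$. For polynomials $\pi,\pi'$ we have $[\pi\ne0]=1-[\pi=0]$ and $[\pi=0][\pi'=0]=[\pi^2+\pi'^2=0]$. Hence each $[C_j]$ is an integer combination of 1 and finitely many tests $[\pi>0]$, with $\pi$ a nonnegative integer polynomial.

Round 1 writes these $\pi$, together with the $U_j$ and $Q_j$. Round 2 applies (4), with each threshold at half the least positive value of its $\pi$. The numbers of units and registers depend only on $F$ and $w$.

**(ii) Arbitrary weights.** Round 1 writes a code $\kappa$ that determines $\phi$, with $\phi=0$ whenever $\kappa\le0$.

- For the neighbor motif, take $\kappa=(s-s')p$.
- For the common neighbor, take $\kappa=pp'-r-(1-s)$. By (1), it is $1/d_c^2$ on the two incident edges of a common neighbor $c$. It is nonpositive on every other token, since $p,p'\le1$ on inner edges.
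- For $|I|=2$, take $\kappa=(1-s)(r+\zeta p+\zeta^2p')$ with $\zeta=1/(4n^4)$. It vanishes off the inner edges. On them, distinct values of one coordinate differ by at least $n^{-4}$, so $\kappa$ determines $r$, $p$, and $p'$.

In each case the possible positive values $\kappa_1<\kappa_2<\cdots$ number $O(n^{|I|})$. They differ from one another and from $\kappa_0=0$ by at least $n^{-O(1)}$. Let $\phi_j$ be the value of $\phi$ at $\kappa_j$, with $\phi_0=0$. Round 2 writes $q_3=1$ and

$$U=\sum_{j\ge1}(\phi_j-\phi_{j-1})\Big[\kappa>\frac{\kappa_{j-1}+\kappa_j}2\Big], \tag{5}$$

using two units per term.

**(iii) CN, RA, and AA.** Round 1 writes $pp'-r$, and for RA also $p$. This takes four exponentials and a constant, so nine units. Round 2 forms $\chi=[\kappa>1/(2n^2)]$ with the common-neighbor code. It writes $U=\chi/2$ for CN or $U=\chi p/2$ for RA, and $q_3=1$.

For AA, let $y=\log(1+np/2)$. At an incident edge $\{t,c\}$ we have $e^{-y}=2d_c/(2d_c+n)<2/3$, and

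$$\log d_c=\log(n/2)-\log(e^y-1)=\log(n/2)-y+\sum_{k\ge1}\frac{e^{-ky}}k .$$

Let $\lambda$ be the right side with the series cut after $J=\lceil\log_{3/2}(6n/\epsilon)\rceil$ terms. Round 1 writes the cut series with $2J$ further units. The omitted tail is at most $(2/3)^J\le\epsilon/(6n)$.

A common neighbor has $d_c\ge2$, so $\lambda>0.6$ and $|1/\lambda-1/\log d_c|\le\epsilon/(2n)$. Round 2 writes $U=\chi/2$ and $q_3=1+\chi(\lambda-1)$ with five units. The total truncation error is at most $\epsilon/2$.

There are six initial registers, and the rounds add at most three, two, and two. With the four further coordinates of Lemma 10, the stream width is 17.

**Errors.** In every case the step margins and the divisors are at least $M^{-O(1)}$, and all registers and coefficients are at most $M^{O(1)}$. Making the errors in (3) and (4) a small enough inverse power of $M$ therefore changes the output by at most $\epsilon/4$. Lemma 10, with $B=M^{O(1)}$ and error $\epsilon/4$, completes the proof. □

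**The other clauses of the earlier theorem.** The programs for $h_f$ work on any cut token set that keeps the query edge and both edges of every common neighbor, since other tokens contribute zero.

If the set instead keeps the common neighbors' vertex tokens, use (5) with a different code. At a vertex token, let $\kappa$ be the second depth-one coordinate minus the first depth-zero coordinate, and at an edge token let it be zero. This code is $1/d_c$ at a common neighbor and nonpositive elsewhere.

Several weights can share the units of (5), at two extra registers each. RA without context is $r_2/r_1$ at the query edge, which takes one gated round with $q_2=r_1$.

### A.4 PROOF OF PROPOSITION 1

A transformer's score depends only on $n$ and the multiset of rows, because the query edge is identified by its row. Hence a realized score is determined.

Conversely, fix $n$. There are finitely many queries, so some depth $K\ge1$ separates all their distinct multisets of rows. Choose an affine code that is positive and injective on the finitely many possible rows to that depth. Let $\ell_{\max}$ bound the number of tokens.

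A gated round of the form (5) gives the $j$-th possible row the value $(\ell_{\max}+1)^j$. A mean round averages these values and writes the divisor $1/\ell$. The quotient is their sum, whose digits in base $\ell_{\max}+1$ are the multiplicities of the rows. A second round of the form (5) maps that sum to the score. All margins are positive, so the steps can be made as accurate as required, and Lemma 10 applies. □

## B THE CLASSIFICATION OF MOTIFS

**Proof of Theorem 7.** Small motifs are realized by Theorem 3. Suppose $F$ is not small.

*Case 1: $|I|>\nu$.* Use a $(3,N)$-switch at every inner vertex, with $N=4|V(F)|$. At an inner vertex of degree at least two, assign its neighbors to faces 1 and 2, using both. At an inner vertex of degree one, use face 1. By Lemma 6, $G_0$ and $G_1$ have the same rows.

Take $w=\prod_{x\in I}f(d_x)$. Since $F[I]$ is connected, every embedding lies in one copy, so

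$$h_{F,w}(G_0)-h_{F,w}(G_1)=\sum_\sigma(-1)^{|\sigma|}h_{F,w}(\Gamma_\sigma).$$

Group the embeddings by the set $S$ of switches they meet. The total weight of a group depends only on $\sigma|_S$, because flipping another switch changes no edge or degree outside that switch. All groups with $S\ne I$ therefore cancel.

An embedding with $S=I$ uses exactly one vertex of each switch. Collapsing each switch to its vertex of $F$ turns the embedding into an edge-preserving bijection of $F$. This is an automorphism that preserves the pair of roots. Given the automorphism, the vertex used in the switch of $x$ may be any vertex lying in all faces assigned to the neighbors of $x$, and these choices are independent.

Let $\psi_x(\sigma_x)$ be the sum of $f(d)$ over those vertices. Writing $\mathrm{Aut}\,F$ for the group of these automorphisms,

$$h_{F,w}(G_0)-h_{F,w}(G_1)=\frac{|\mathrm{Aut}\,F|}2\prod_{x\in I}\big(\psi_x(0)-\psi_x(1)\big).$$

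The factors are

$$\psi_x(0)-\psi_x(1)=\begin{cases}2f(2N)-3f(3N)&\text{if }\deg_Fx\ge2,\\ 4f(2N)-3f(3N)-f(N)&\text{if }\deg_Fx=1.\end{cases}$$

For $f(d)=d$ they are $-5N$ and $-2N$, so this weighted count is not determined. If no inner vertex has degree one, $f=1$ makes every factor $-1$, so the plain count is not determined. For $|I|\ge3$, Lemma 6 allows every vertex and edge as a token.

*Case 2: $|I|\le\nu$.* Then $I=\{a,b\}$, where $a$ is the only neighbor of $b$. In particular, part (ii) does not concern this case. Install a $(3,1)$-switch on $F-b$, with first port $\{a\}$ and new vertices as the other ports. No token meets the switch, so both states give the same rows.

Every embedding fixes $a$ and sends $b$ into the first face. With the weight $w=d_b$, the two scores are the same positive multiple of $4\cdot2=8$ and of $3\cdot3+1=10$. They differ. □

## C THE CLASSIFICATION OF WALK SCORES

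By Proposition 1, it suffices to decide when $h$ is determined.

### C.1 THE CONDITIONS ARE SUFFICIENT

For $L\le3$, every walk from $u$ to $v$ in $G^-$ is a path, and its inner vertices have degree at least two. So $f(1)$ plays no role at these lengths, and Proposition 2 settles the cells with no condition.

**The weight $1/d$.** We reverse the rank-two edit of Tien & Stevens (2026). The row of an endpoint $t$ gives $(P^k)_{tt}$, $(P^k)_{t\bar t}$, and $d_t=1/P_{t\bar t}$. If an endpoint has degree one, every $h_{L,f}$ is zero.

Otherwise, discard isolated vertices and let $R^\pm(z)$ be the block of $(D^\pm-zA^\pm)^{-1}$ on $\{u,v\}$. The two endpoint rows determine $R^+$ up to exchanging $u$ and $v$. The inverses of $R^+$ and $R^-$ are Schur complements, so

$$(R^-)^{-1}=(R^+)^{-1}-\begin{pmatrix}1&-z\\-z&1\end{pmatrix}.$$

Finally, $h_{L,1/d}=d_u^-\,((P^-)^L)_{uv}$ is $d_u^-d_v^-$ times the coefficient of $z^L$ in $R^-_{uv}$. Thus every multiple of $1/d$ gives a score determined at extent 2.

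**Length three at extents 4 and 6.** Let $f(d)=\gamma/d+\lambda[d=2]$ on $d\ge2$. For an incident edge $e=\{t,a\}$, let $S_e$ be the sum of $1/d_b$ over all $b$ with $a\sim b\sim\bar t$ in $G^-$. Then

$$2\rho_2(e,\bar t)=\frac{\mathrm{RA}(u,v)}{d_t}+\frac1{d_a}\Big(\frac1{d_t}+S_e\Big).$$

Equation (1) gives $d_a$ and $d_t$, and RA is determined. So $S_e$ is determined too. When $d_a=2$, the sum $S_e$ has at most one term. Expanding $f(d_a)f(d_b)$ therefore gives

$$h_{3,f}=\gamma^2h_{3,1/d}+\sum_{e=\{t,a\}:\ d_a=2}\Big(\gamma\lambda S_e+\frac{\lambda^2}2\,[S_e=\tfrac12]\Big),$$

which is determined.

### C.2 THE CONDITIONS ARE NECESSARY

Suppose $h$ is determined. Let $L$ be its largest length, and put $f=f_L$ and $g(d)=d\,f(d)$. We show that $g$ satisfies its condition. The top term is then determined by Appendix C.1, so we may subtract it and proceed by induction. Distances below are in $G^-$.

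**Step 1: $L\ge4$, or extent 2.** Take a path of length $L$ from $u$ to $v$. Replace one inner vertex by an $(m,1)$-switch whose first two ports are that vertex's neighbors and whose other ports are new vertices. If $L\ge4$, choose a vertex adjacent to neither endpoint. No token meets the switch, so both states give the same rows.

Choose $d_*\ge2m$ with $f(d_*)\ne0$. Attach leaves so that the other inner vertices of the path have degree $d_*$. The endpoints are at distance $L$, so the shorter terms vanish. The two scores are

$$\beta_Lf(d_*)^{L-2}\cdot2f(2)\qquad\text{and}\qquad\beta_Lf(d_*)^{L-2}\cdot mf(m).$$

Hence $g(m)=g(2)$ for all $m\ge3$. This constant $\gamma$ is nonzero, by the hypothesis on $f$.

**Step 2: degree one, for $L\ge4$.** Take a path of length $L-2$ from $u$ to $v$, and an inner vertex $a$ on it. Install a $(3,1)$-switch with first port $\{a\}$ and new vertices as the other ports. Again no token meets it.

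A walk from $u$ to $v$ of length at most $L$ that enters the switch has length exactly $L$. It follows the path, with one step from $a$ into the first face and one step back. All other walks of length at most $L$ have the same weight in both states.

The path's inner vertices have nonzero weights by Step 1. Equality of the scores therefore gives $4f(2)=3f(3)+f(1)$, so $f(1)=\gamma$.

**Step 3: $L=3$ at extents 4 and 6.** Apply Lemma 6 to the path of length three, with the same switch and the same assignment of faces at both inner vertices. The endpoints are at distance three, so the length-two term vanishes.

Let $\psi(0)$ and $\psi(1)$ be the sums of $f(d)$, in the two states, over the switch vertices that lie in every assigned face. The difference between the scores of $G_0$ and $G_1$ is $\beta_3(\psi(0)-\psi(1))^2$. Hence $\psi(0)=\psi(1)$. We use this with three choices.

First take an $(m,N)$-switch with $N\ge2m-2$. Assign the root to face 1 and the other inner vertex to face 2. This gives

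$$g(2N)=g(mN). \tag{6}$$

Next take a $(3,N)$-switch with $N\ge5$, and assign both to face 1. This gives $2g(2N)=g(3N)+g(N)$, and so $g(N)=g(2N)$ by (6). For $d,d'\ge5$ and large $j$, it follows that

$$g(d)=g(2\cdot2^jd)=g(2^jdd')=g(2\cdot2^jd')=g(d').$$

Thus $g$ equals a constant $\gamma$ on $d\ge5$.

For degrees four and three we need one more switch. It has a single face of $m\ge2$ vertices, and its port has size $N=m+1$, exactly the root and the opposite face.

- In state 0, one face vertex has no neighbor inside the switch. Each of the other $m-1$ has $m+1$ private leaves.
- In state 1, all face vertices are joined to the same $m-1$ further vertices, each of which has one leaf.

Eliminating the vertices outside the face gives $T_{11}$ in the two states as

$$\frac1{m+1}+\frac{m-1}{(m+1)(2-z^2)}\qquad\text{and}\qquad\frac{m}{2m-\dfrac{m(m-1)z^2}{m+1-z^2}} .$$

Both equal $(m+1-z^2)/\big((m+1)(2-z^2)\big)$, so this is a switch. The equation $\psi(0)=\psi(1)$ reads

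$$f(m+1)+(m-1)f(2m+2)=mf(2m).$$

Taking $m=3$ gives $f(4)=\gamma/2-\gamma/4=\gamma/4$. Taking $m=2$ then gives $f(3)=\gamma/2-\gamma/6=\gamma/3$. So $g$ is constant on $d\ge3$, which completes the proof of Theorem 8. □

### C.3 PROOF OF COROLLARY 9

Part (i) follows from Theorem 8, since neither $d$ nor $\sqrt d$ is constant on $d\ge3$.

For (ii), replace the middle vertex of a path of length four by a $(3,1)$-switch, as in Step 1 but without adding leaves. Both graphs have 11 vertices, and their rows agree at extent 8. A walk from $u$ to $v$ decomposes into host edges and two-step passages through the switch. Each port has four passages to itself in either state. Between distinct ports there are two passages in state 0 and three in state 1. State 1 therefore has at least as many walks of every length, and strictly more of length four.

For (iii), apply Case 1 of Appendix B to the path $F$ of length $L$, which has $|I|\ge3$. In $G_0$ and $G_1$ the endpoints are at distance $L$, so $h_{L,1}=h_{F,1}$ on both, and these counts differ. □
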